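\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathbf Y}
\newcommand{\GG}{\mathbf G}
\newcommand{\MP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathsf H}
\newcommand{\VV}{\mathsf V}
\newcommand{\mt}{\mathcal T}
\newcommand{\mr}{\mathcal R}
\newcommand{\mk}{\mathcal K}
\newcommand{\mg}{\mathcal G}
\newcommand{\con}{\operatorname{co}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A Binomial Threshold for Generically Identifying Discrete Latent Bipartite Graphs from Marginal Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
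\maketitle

\begin{abstract}
\citet{gu} showed that a discrete latent bipartite graph with $K$ latent variables, each having two pure children, can be read from the ranks of unfolded marginal tensors of order $2K$. We determine how far this order can be lowered, for generic parameters, when the latent distribution and the conditional probability tables are unrestricted. For binary variables and $K\ge5$, the smallest order from which any method can recover all such graphs is exactly the least $m$ with $\sum_{i\le m}\binom{K+1}{i}>3\cdot2^{K-1}$. This is $K/2+(0.337\ldots)\sqrt K+O(1)$. For $H$ latent and $V\ge H$ observed categories and large $K$, an analogous binomial quantile gives the answer to within one. It is exact if $H=2$, and for every $H$ it is exact outside a set of $K$ of density zero. The lower bound persists however many pure children are added. Ranks alone allow no improvement: when $V=H$, they need order $2K$.
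\end{abstract}

\section{Introduction}

Latent bipartite graphical models explain many categorical responses by a few categorical latent variables. Their graph records which latent variables affect which responses, for example which skills each test question requires. The full contingency table of the responses is usually too large to estimate, so inference often rests on tables of a few variables at a time \citep{moj}. This raises a basic question: how many variables must be seen together before the graph is determined?

\citet{gu} gave an upper bound. Suppose each of the $K$ latent variables has two pure children, meaning observed variables with no other parent. Then ranks of tensor unfoldings reveal the graph, and by Corollary~1 of that paper, marginals of order $2K$ suffice. A natural guess for the best order is $K+1$, since a response may have $K$ parents and its conditional probability table (CPT) then involves $K+1$ variables.

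We show that for generic parameters of the unrestricted model the answer is smaller than this guess, though still linear in $K$. Table~\ref{tab} compares three tasks for binary variables.

\begin{table}[h]\centering
\begin{tabular}{lccccc}
\hline
Number of latent variables $K$ & 5&10&20&50&100\\ \hline
Recover the graph from unfolding ranks &10&20&40&100&200\\
Exclude all rival graphs, even with nongeneric parameters &6&11&21&51&101\\
Recover the graph by any method &4&7&12&28&54\\ \hline
\end{tabular}
\caption{Exact marginal orders for binary variables, two pure children per latent variable and generic true parameters. See Proposition~\ref{prop-side} and Theorem~\ref{thm}.}\label{tab}
\end{table}

\subsection{Literature and Related Work}

Many identifiability results for discrete latent variables build on the theorem of \citet{kruskal}, following \citet{amr}. Recent work uses tensor rank conditions \citep{chen} or weakens the pure-child requirement \citep{leegu,linxu}. Its focus is on which graphs are identifiable. Constant-order methods are known for restricted families, such as the quartet tests of \citet{jernite} for certain Noisy-Or networks. We know of no earlier lower bound on the order needed for generic recovery in the unrestricted model.

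Two works on general causal graphs are close in spirit. \citet{budroni} use the hypergraph of available marginals to find causal structures that those marginals cannot distinguish. \citet{liuchen} show that, for fully observed networks of in-degree $k$, population tables of order $k+1$ are necessary and sufficient for recovery at \emph{every} faithful distribution. Their lower bound perturbs a top-order interaction, as does our Proposition~\ref{prop-side}(b). Such perturbations can lie in a null set of the larger model, so they do not settle the generic question.

We borrow several techniques. Finding pure children by quartets goes back to tetrad methods \citep{silva}, and inverting their CPTs to obtain latent marginals appears in \citet{halpern}. Our dimension calculation uses an observation of \citet{flanders} and the stationarity idea of \citet{bc}, who trace it to \AA dlandsvik and Nenashev. The theorem of \citet{bc} concerns irreducible group representations and does not directly cover our setting.

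\subsection{Our Contributions}

Our main result, Theorem~\ref{thm}, gives upper and lower bounds on the order that differ by at most one for large $K$, and agree for binary latent variables. The lower bound applies to every method that uses only marginals of the given order.

The proof studies what a missing edge leaves visible. A missing edge is a conditional independence statement, and taking marginals projects the corresponding variety linearly. We first determine when this projection fills the whole space. In that case, two different graphs produce the same marginals on parameter sets of positive measure. We then show that from the binomial quantile onward, different parent sets have different projected varieties. Thus the parent set of a response can be identified from tables too small to contain the response and its parents.

Section~\ref{sec-model} sets up the model and Section~\ref{sec-prelim} introduces the projection. Section~\ref{sec-main} states the results, and Section~\ref{sec-disc} discusses their limits. The proofs are in the Supplementary Material.

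\section{General Model Setup}\label{sec-model}

\subsection{Notations and Background}

Fix known integers $V\ge H\ge2$. Write $\HH=\{0,\ldots,H-1\}$, $\VV=\{0,\ldots,V-1\}$ and $[K]=\{1,\ldots,K\}$. The latent vector is $\A\in\HH^K$ and the observed vector is $\Y\in\VV^J$. A binary $J\times K$ matrix $\GG$ encodes the graph, and $\con(j)\subseteq[K]$ is the support of its $j$th row. The population tensor $\mt$ has entries
\[
\MP(\Y=y)=\sum_{a\in\HH^K}\nu(a)\prod_{j=1}^J\theta_j(y_j\mid a_{\con(j)}).
\]
The \emph{marginals of order $m$} are the laws of $\Y_S$ for all $|S|\le m$. For disjoint $S_1,S_2\subseteq[J]$, the unfolding $[\mt]_{S_1,S_2}$ is the joint probability matrix of $\Y_{S_1}$ and $\Y_{S_2}$.

\subsection{Model Assumptions}

Let $\mg_K$ be the class of graphs, with any $J$, in which each of the $K$ latent variables has at least two pure children. Let $\mg_{K,d}$ be the subclass with $|\con(j)|\le d$ for all $j$. For $D\subseteq[K]$, let $\GG_D$ be the graph with two pure children per latent variable and one further variable $Y_J$ with $\con(J)=D$.

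We use the parameter space of \citet[Section~4.3]{gu}: $\nu$ is any positive distribution and each $\theta_j$ is any positive CPT. For binary variables this is the all-effect cognitive diagnosis model \citep{gdina} with an unrestricted skill distribution. A property is \emph{generic} if it holds outside a proper algebraic subset. We call a parameter \emph{regular} if the CPT of each pure child has rank $H$ and each $\theta_j$ depends on every coordinate in $\con(j)$. These are Assumptions~1 and~2 of \citet{gu}, and they hold generically.

The proofs in \citet{gu} use generic parameters (see Lemma~3 there), and we read its results in that sense. Regularity alone would not suffice. For instance, take two noisy copies of each of the bits $A_1$, $A_2$ and $A_1+A_2\bmod2$. Any two of these three bits can serve as the latent variables, and the choices give different graphs.

\section{Projections onto Marginals and Technical Preliminaries}\label{sec-prelim}

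Consider the latent vector together with one response $Y$. A function on $\HH^K\times\VV$ has \emph{order at most $m$} if it is a sum of functions that each involve at most $m$ of the $K+1$ coordinates. Let $\mr_m$ be the complex space of these functions. The order-$m$ marginals of a table $p$ are equivalent to the linear functional
\[
\pi_m(p)\in\mr_m^*,\qquad \pi_m(p)(F)=\sum_{a,y}p(a,y)F(a,y).
\]
Products of at most $m$ indicators of nonzero symbols, in distinct coordinates, form a basis of $\mr_m$. Hence
\begin{equation}\label{eq-dim}
\dim\mr_m=VH^K\rho_K(m),\qquad \rho_K(m):=\MP(W_K\le m),
\end{equation}
where $W_K$ is the sum of independent $\mathrm{Binomial}(K,1-1/H)$ and $\mathrm{Bernoulli}(1-1/V)$ variables. Define
\[
\tau=\frac{H+V-1}{HV},\qquad q(K)=\min\{m:\rho_K(m)>\tau\}.
\]
The quantile $q(K)$ is nondecreasing in $K$, and $m\ge q(K)$ means $\dim\mr_m>(H+V-1)H^{K-1}$.

For $D\subseteq[K]$, write $b=a_D$. View a table $p$ as a family of matrices $p_b$, with rows indexed by $a_{[K]\setminus D}$ and columns by $y$. The response depends only on $\A_D$ exactly when $p_b=\alpha_b\beta_b^\top$ for some vectors $\alpha_b,\beta_b$. Let $X_D\subseteq\mr_m^*$ be the Zariski closure of the image of the map $(\alpha,\beta)\mapsto\pi_m(p)$ over $\CC$. It is an irreducible cone. The image of the differential of this map has annihilator
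\begin{equation}\label{eq-K}
\mk_D(\alpha,\beta)=\{F\in\mr_m:\ F_b^\top\alpha_b=0\text{ and }F_b\beta_b=0\text{ for all }b\}.
\end{equation}
By generic smoothness, for generic $(\alpha,\beta)$ this is the annihilator of the tangent space of $X_D$ at the image point. In particular, $X_D=\mr_m^*$ if and only if $\mk_D$ is generically zero. All pairings and orthogonality relations are bilinear, without conjugation.

We will build subspaces from the parameters by taking kernels, images, sums and intersections. Each has constant dimension on a dense Zariski open set, where it defines a morphism to a Grassmannian. Permuting latent coordinates, or the symbols within a coordinate, preserves $\mr_m$. Subspaces related by such a permutation therefore have the same generic dimension. We refer to this as \emph{symmetry}. For example, if $\mk_D$ is generically nonzero, then generically it contains, for every $b$, an element with $F_b\ne0$.

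\section{Identifiability of the Bipartite Graph from Marginal Tensors}\label{sec-main}

\subsection{Main Results}

\begin{definition}\label{def}
A class of graphs is \emph{recoverable at order $m$} if there is one function of the order-$m$ marginals that, for every $\GG$ in the class, returns $\GG$ up to column permutation at Lebesgue almost every parameter. Let $m^*(K)$ and $m^*(K,d)$ be the least such orders for $\mg_K$ and $\mg_{K,d}$.
\end{definition}

The unfolding algorithm of \citet{gu} has a guarantee of this kind and gives $m^*(K)\le2K$.

\begin{theorem}\label{thm}
There are constants $K_0$ and $c>0$, depending only on $H$ and $V$, such that the following hold for $K\ge K_0$.
\begin{itemize}
\item[(a)] $q(K)-1\le m^*(K)\le q(K)$. With $\Phi$ the standard normal distribution function,
\[
m^*(K)=\Big(1-\frac1H\Big)K+\Phi^{-1}(\tau)\frac{\sqrt{(H-1)K}}{H}+O(1).
\]
\item[(b)] If $H=2$, then $m^*(K)=q(K)$. For $H=V=2$ one can take $K_0=5$.
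\item[(c)] If $H\ge3$, then $m^*(K)=q(K)$ unless $\tau-e^{-cK}<\rho_K(q(K)-1)\le\tau$. The integers $K$ with such a near tie have density zero.
\end{itemize}
The lower bounds remain true if more pure children are added and the CPTs of all pure children are known.
\end{theorem}

The theorem rests on two propositions. The first says when a missing edge imposes no equation on the marginals.

\begin{proposition}[When a Missing Edge Is Invisible]\label{prop1}
If $m\ge q(K)$, then $X_{[K-1]}\ne\mr_m^*$. Conversely, $X_{[K-1]}=\mr_m^*$ in each of the following cases:
\begin{itemize}
\item[(a)] $H=2$ and $m<q(K)$;
\item[(b)] $H\ge3$, $K\ge K_0$ and $\rho_K(m)\le\tau-e^{-cK}$.
\end{itemize}
\end{proposition}

The first assertion is a parameter count. The converse needs more, because projections of rank-one models can have smaller dimension than the count predicts.

For recovery, the equations must also distinguish one parent set from another. Choose $K_1\ge V$ so that
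\begin{equation}\label{eq-K1}
\lfloor V^2/4\rfloor\sum_{t=0}^{V-2}\binom kt(H-1)^{k-t}<H^{k-1}\qquad\text{for all }k\ge K_1.
\end{equation}
This is possible because the left side is a polynomial in $k$ times $(H-1)^k$. For $H=V=2$ we can take $K_1=2$.

\begin{proposition}[Distinct Parent Sets Have Distinct Varieties]\label{prop2}
If $m\ge K_1$ and $m\ge q(\min(K,d+1))$, then the varieties $X_D$ with $|D|\le d$ are pairwise distinct.
\end{proposition}

For sparse graphs, the number of parents takes the place of $K$.

\begin{corollary}\label{cor}
For $2\le d\le K$, we have $m^*(K,d)=(1-1/H)d+O(\sqrt d)$. The implied constant depends only on $H$ and $V$.
\end{corollary}

\subsection{A Toy Example Illustrating the Proof Idea}

Take $H=V=2$, $K=5$ and $D=[4]$. For $b\in\{0,1\}^4$, put $u(b)=\MP(A_5=1\mid b)$ and $w(b)=\MP(Y=1\mid b)$. The functions that satisfy the equations in \eqref{eq-K} are
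\[
F(b,a_5,y)=\lambda(b)\,(a_5-u(b))\,(y-w(b)).
\]
Such a function lies in $\mr_m$ exactly when, as multilinear polynomials in $b$,
\[
\deg\lambda\le m-2,\qquad \deg(\lambda u),\ \deg(\lambda w)\le m-1,\qquad \deg(\lambda uw)\le m.
\]
For $m=3$ there are $5$ unknown coefficients of $\lambda$ and $5+5+1$ linear conditions. Proposition~\ref{prop1} confirms that generically $\lambda=0$. So any small change in the three-way marginals caused by adding the edge $A_5\to Y$ can be reproduced without that edge, by adjusting the CPT and the latent distribution.

For $m=4$ there are $11$ unknowns and only $1+1+0$ conditions. The missing edge now confines the marginals to a variety of codimension at least $9$. It is visible in four-way tables, although the conditional independence statement involves six variables.

\subsection{Unfolding Ranks and Nongeneric Rivals}

The order rises if we restrict the method to ranks, or if we ask for more than Definition~\ref{def}.

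\begin{proposition}\label{prop-side}
Let $K\ge3$.
\begin{itemize}
\item[(a)] Suppose $V=H$. If $|S_1|+|S_2|\le2K-1$, then $[\mt]_{S_1,S_2}$ has the same generic rank under $\GG_{[K-1]}$ and $\GG_{[K]}$.
\item[(b)] The least order $m$ with the following property is $K+1$. For each $\GG\in\mg_K$ and almost every parameter, every regular model with a graph in $\mg_K$ and the same order-$m$ marginals has graph $\GG$, up to column permutation.
\end{itemize}
\end{proposition}

By part (a), Corollary~1 of \citet{gu} is optimal among methods that use only unfolding ranks when $V=H$. For binary variables, Theorem~\ref{thm} shows that other polynomial equations lower the order by a factor tending to four, and that no method does better.

\section{Discussion}\label{sec-disc}

In the unrestricted model, the marginal order needed for generic graph recovery is governed by a binomial quantile. The lower bound applies in particular to limited-information and marginal composite likelihood methods, at any sample size.

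Three limits should be kept in mind. First, models with independent latent variables or main-effect CPTs typically form null subsets of our parameter space. Theorem~\ref{thm} does not determine their thresholds. Second, our recovery procedure tests membership in algebraic varieties at the population level, and we make no claim about its running time or sample complexity. Third, for $H\ge3$ we have not decided between $q(K)-1$ and $q(K)$ at the near ties in Theorem~\ref{thm}(c).

\clearpage
\section*{Supplementary Material}
\appendix

\section{Proofs of the Main Results}

We use five lemmas, which are proved in Section~\ref{sec-supp}.

\begin{lemma}[after \citealp{flanders}]\label{lem-flanders}
Let $\Psi_t$ be a linear map that depends linearly on a vector $t$, and suppose its rank is maximal at $t_0$. Then $\Psi_t(\ker\Psi_{t_0})\subseteq\operatorname{im}\Psi_{t_0}$ for every $t$.
\end{lemma}

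\begin{lemma}\label{lem-either}
Let $B=\HH^n$ and let $Z$ be a finite set, counted as one coordinate. For generic vectors $\gamma_b\in\CC^Z$, the map $g\mapsto(\gamma_b^\top g(b,\cdot))_{b\in B}$, from functions of order at most $m$ on $B\times Z$ to $\CC^B$, is injective or surjective.
\end{lemma}

Let $\Sigma$ be the group of bijections of $B=\HH^n$ generated by permutations of the coordinates and permutations of the symbols within a coordinate.

\begin{lemma}\label{lem-spread}
Fix $H\ge3$ and $r\ge1$. There is $c'>0$ such that, for all large $n$ and every $P\subseteq B\setminus\{0\}$ with $|P|\le r$, some $S\subseteq B$ with $|S|\le e^{-c'n}H^n$ has the following property. If $S\subseteq U\subseteq B$, and $\sigma(P)\subseteq U$ implies $\sigma(0)\in U$ for every $\sigma\in\Sigma$, then $U=B$.
\end{lemma}

\begin{lemma}\label{lem-reduce}
Let $K\ge2$, $m\ge4$ and $\GG\in\mg_K$. For generic parameters, a procedure that uses only the order-$m$ marginals finds the pure children of each latent variable. After choosing one pure child of each latent variable, it also finds $\pi_m$ of the law of $(\A,Y_j)$ for every remaining $j$. The output is correct up to relabeling the latent variables and their categories.
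\end{lemma}

\begin{lemma}\label{lem-overlap}
If $X_D=\mr_m^*$ and $D\subsetneq C\subseteq[K]$, then $\{\GG_D,\GG_C\}$ is not recoverable at order $m$. This remains true with more pure children and with their CPTs known.
\end{lemma}

\subsection{Proof of Proposition \ref{prop1}}

Put $n=K-1$, $B=\HH^n$ and $\mk=\mk_{[n]}(\alpha,\beta)$. The $H\times V$ matrices of rank at most one form a variety of dimension $H+V-1$. So $\dim X_{[n]}\le(H+V-1)H^n$, which gives the first assertion.

For the converse, suppose $\mk\ne0$ generically, and take $(\alpha,\beta)$ generic. In particular, every $\alpha_b$ and $\beta_b$ has nonzero sum. By symmetry,
\begin{equation}\label{eq-support}
\text{for each }b\in B\text{ there is }F\in\mk\text{ with }F_b\ne0.
\end{equation}
We show that the hypothesis on $m$ in (a) or (b) must fail.

\medskip\noindent\textbf{Case (a): $H=2$.}
The map $\Psi(F)=(F_b^\top\alpha_b,\ F_b\beta_b)_{b\in B}$ on $\mr_m$ is linear in $(\alpha,\beta)$ and has kernel $\mk$. Apply Lemma~\ref{lem-flanders} in a direction that changes only $\beta_b$. For $F\in\mk$ and $z\in\CC^V$, the image of $\Psi$ then contains the vector equal to $(0,F_bz)$ at $b$ and zero elsewhere. By \eqref{eq-support}, the image contains $|B|$ independent vectors whose first components all vanish.

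Next take $0\ne F\in\mk$. It depends on $y$, since otherwise $F_b\beta_b=0$ would force $F=0$. So some difference $g=F(\cdot,\cdot,y)-F(\cdot,\cdot,y')$ is nonzero. Terms not involving $y$ cancel, so $g$ has order at most $m-1$ on $B\times\HH$. Also $\alpha_b^\top g(b,\cdot)=0$ for all $b$. The map of Lemma~\ref{lem-either}, with $\gamma=\alpha$ and order $m-1$, is thus not injective. Hence it is surjective.

Multiplying a function of order at most $m-1$ by the indicator of one value of $y$ gives an element of $\mr_m$. It follows that $F\mapsto(F_b^\top\alpha_b)_b$ maps $\mr_m$ onto $(\CC^V)^B$. Together with the vectors found above, this gives $\rank\Psi\ge(V+1)|B|$. Since $\mk\ne0$, we obtain $\dim\mr_m>(V+1)|B|$, that is, $m\ge q(K)$.

\medskip\noindent\textbf{Case (b): $H\ge3$.}
Let $L_b=\{u\beta_b^\top+\alpha_bw^\top:u\in\CC^H,\ w\in\CC^V\}$, a space of dimension $H+V-1$. Let
\[
\mathcal C=\{\mu\in\ker\pi_m:\ \mu_b\in L_b\text{ for all }b\}.
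\]
By \eqref{eq-dim},
\begin{equation}\label{eq-C}
\dim\mathcal C\ge(H+V-1)H^n-\dim\mr_m=VH^K(\tau-\rho_K(m)).
\end{equation}
We will bound $\dim\mathcal C$ from above.

\emph{First, we find a subspace that does not depend on the parameters.} For $P\subseteq B\setminus\{0\}$, define
\[
Z_P=\{\mu_0:\ \mu\in\ker\pi_m,\ \ \mu_b=0\text{ for }b\in P,\ \ \mu_b\in L_b\text{ for }b\notin P\cup\{0\}\}.
\]
This subspace of $\CC^{H\times V}$ shrinks as $P$ grows. It does not involve $(\alpha_b,\beta_b)$ for $b\in P\cup\{0\}$. Start with $P=\varnothing$, and add a point to $P$ whenever doing so lowers the generic dimension of $Z_P$. The process stops with $|P|\le HV$. At that stage $Z_P=Z_{P\cup\{b\}}$ generically for every $b\notin P\cup\{0\}$. So the rational map $Z_P$ is independent of each pair $(\alpha_b,\beta_b)$, and generically equals a constant subspace $Z$.

\emph{Second, we show that $Z=0$.} Let $T$ and $T'$ be invertible matrices of sizes $H$ and $V$, with all column sums equal to one. The map $(\mu_b)\mapsto(T\mu_bT'^\top)$ preserves $\ker\pi_m$, because each marginal of the new table is a linear image of the same marginal of the old one. It sends $L_b$ to the corresponding space for $(T\alpha_b,T'\beta_b)$. As $Z$ is constant, $TZT'^\top=Z$.

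Let $u\in\CC^H$ and $w\in\CC^V$ have zero sums. Taking $T=I+\epsilon ux^\top$ and $T'=I$ shows that $Z$ is closed under $M\mapsto ux^\top M$, for any $x$. Likewise it is closed under $M\mapsto Mzw^\top$, for any $z$. If $Z$ contains some $M\ne0$, choose $x,z$ with $x^\top Mz=1$. Then $Z$ contains every such $uw^\top$. Since $\alpha_0$ and $\beta_0$ have nonzero sums, $Z+L_0=\CC^{H\times V}$.

Now let $F\in\mk$. Each $F_b$ annihilates $L_b$. Pairing $F$ with a table $\mu$ from the definition of $Z_P$ shows that $F_0$ also annihilates $Z$. Thus $Z\ne0$ would force $F_0=0$ for all $F\in\mk$, contrary to \eqref{eq-support}.

\emph{Third, we propagate zeros.} Since $Z=0$, any $\mu\in\mathcal C$ that vanishes on $P$ also vanishes at $0$. By symmetry, for every $\sigma\in\Sigma$, any $\mu\in\mathcal C$ that vanishes on $\sigma(P)$ vanishes at $\sigma(0)$. For large $K$, take $S$ from Lemma~\ref{lem-spread} with $r=HV$. Applying that lemma to the zero set of $\mu$ shows that restriction to $S$ is injective on $\mathcal C$. Hence $\dim\mathcal C\le(H+V-1)e^{-c'n}H^n$. With \eqref{eq-C} and $c=c'/2$, this gives
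\[
\tau-\rho_K(m)\le\tau e^{-c'n}<e^{-cK}.
\]
So the hypothesis of (b) fails. \qed

\subsection{Proof of Proposition \ref{prop2}}

Suppose $X_C=X_D$ with $C\ne D$ and $|D|\le|C|\le d$. Choose $k\in C\setminus D$ and put $E=D\cup\{k\}$. Then $m\ge q(|E|)$. We will use the following consequence of generic smoothness. A generic point $x$ of the common variety has a generic preimage in each parametrization, and both preimages give the same space $\mk(x)$ in \eqref{eq-K}.

\medskip\noindent\textbf{Case 1: $|D|<m$.}
The marginals of a table with parent set $D$ satisfy
\[
p(a_k,y)=\sum_{a_D}\frac{p(a_D,a_k)\,p(a_D,y)}{p(a_D)}.
\]
All these marginals have order at most $m$. Clearing denominators gives a polynomial equation on $X_D$. It fails at the point of $X_C$ where $\A$ is uniform and $Y=A_k$, a contradiction.

\medskip\noindent\textbf{Case 2: $|D|\ge m$ and $C\cap D=\varnothing$.}
Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be generic preimages of $x$ for $D$ and $C$. Sum $\alpha$ over the latent coordinates outside $E$. Since $m\ge q(|E|)$, the parameter count for the model with latent set $E$ gives a nonzero $F\in\mk_D(\alpha,\beta)$ that depends only on $(a_E,y)$. This function also lies in $\mk_C(\alpha',\beta')$, so $F(a_E,\cdot)$ is orthogonal to $\beta'_{a_C}$ for every $a$. With $a_E$ fixed, $a_{C\setminus\{k\}}$ takes $H^{|C|-1}\ge V$ values, because $|C|\ge m\ge V$. The corresponding generic vectors span $\CC^V$. Thus $F=0$, a contradiction.

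\medskip\noindent\textbf{Case 3: $|D|\ge m$ and there is $l\in C\cap D$.}
Swapping $k$ and $l$ preserves $X_C$, so $X_{E\setminus\{k\}}=X_{E\setminus\{l\}}$. Summing out the latent variables outside $E$ preserves this equality. We may therefore assume $E=[K]$, with $K>m\ge\max(K_1,q(K))$. Permuting coordinates shows that all the varieties $X_{[K]\setminus\{i\}}$ equal a single variety $X$. By Proposition~\ref{prop1}, $\mk(x)\ne0$ for generic $x\in X$.

For $a\in\HH^K$, let $\ell(a,i)$ be the \emph{line} of $H$ points obtained by varying coordinate $i$. Define subspaces of $\CC^V$ by
\[
U_a=\{F(a,\cdot):F\in\mk(x)\},\qquad U_\ell=\sum_{a\in\ell}U_a,\qquad N_a=\bigcap_{i\in[K]}U_{\ell(a,i)}.
\]
By symmetry every $U_a$ is nonzero. Apply \eqref{eq-K} with parent set $[K]\setminus\{i\}$, so that its indices $b$ are the lines in direction $i$. The equation for $\beta$ gives $\dim U_\ell\le V-1$. The equation for $\alpha$, whose entries are generically nonzero, shows that any one summand of $U_\ell$ can be omitted. Since $U_{a'}\subseteq N_{a'}\subseteq U_\ell$ for $a'\in\ell$, we obtain
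\begin{equation}\label{eq-line}
U_\ell=\sum_{a'\in\ell\setminus\{a\}}N_{a'}\qquad\text{for every line $\ell$ and every }a\in\ell.
\end{equation}

By symmetry, the dimension of $\bigcap_{i\in I}U_{\ell(a,i)}$ depends only on $t=|I|$. Call it $n_t$. Since $V-1\ge n_1\ge\cdots\ge n_V\ge1$, we have $n_t=n_{t+1}$ for some $t\le V-1$. An intersection over $t$ directions is then contained in the space for every further direction. Therefore
\begin{equation}\label{eq-cap}
N_a=\bigcap_{i\in I}U_{\ell(a,i)}\qquad\text{whenever }|I|\ge V-1.
\end{equation}

Suppose $a$ has at least $V-1$ zero coordinates, and let $I$ be the set of these coordinates. By \eqref{eq-line} and \eqref{eq-cap}, $N_a$ is determined by spaces $N_{a'}$ for which $a'$ has fewer zeros. By induction, the whole family $(U_\ell)$ is determined by the $N_a$ for which $a$ has at most $V-2$ zeros. A Grassmannian of subspaces of $\CC^V$ has dimension at most $\lfloor V^2/4\rfloor$. By \eqref{eq-K1}, the families $(U_\ell)$ arising from generic $x$ form a constructible set of dimension less than $H^{K-1}$.

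Finally, consider the parametrization with parent set $[K-1]$. Each of its $H^{K-1}$ vectors $\beta_b$ is orthogonal to a nonzero space $U_\ell$. Generic $\beta$ is thus confined to a set of dimension less than $H^{K-1}+(V-1)H^{K-1}$. But $\beta$ ranges over a space of dimension $VH^{K-1}$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm}}

\noindent\textbf{Upper bound.} We prove, for $K\ge2$, that
\begin{equation}\label{eq-upper}
m^*(K,d)\le m:=\max\{4,\ K_1,\ q(\min(K,d+1))\}.
\end{equation}
Lemma~\ref{lem-reduce} gives the pure children. For each nonpure $j$ it also gives a point $x\in X_C$, where $C=\con(j)$. Relabeling latent categories preserves every $X_D$, so that ambiguity is harmless.

If $X_C\not\subseteq X_D$, some homogeneous polynomial vanishes on $X_D$ but not on $X_C$. Positive parameters $(\alpha,\beta)$ are Zariski dense and can be rescaled to give probability tables. So this polynomial is nonzero at $x$ for generic $(\nu,\theta_j)$. Generically, then, $x\in X_D$ if and only if $X_C\subseteq X_D$. Among the varieties $X_D$ with $|D|\le d$ that contain $x$, the smallest under inclusion is $X_C$. By Proposition~\ref{prop2}, it determines $C$. This proves \eqref{eq-upper}.

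In particular, $m^*(K)\le q(K)$ once $q(K)\ge\max(4,K_1)$. For $H=V=2$ this holds for $K\ge5$, since $q(5)=4$.

\medskip\noindent\textbf{Lower bound.}
By Lemma~\ref{lem-overlap}, $m^*(K)>m$ whenever $X_{[K-1]}=\mr_m^*$. Proposition~\ref{prop1} with $m=q(K)-1$ now gives (b) and the first assertion of (c).

Write $p=1-1/H$, $\sigma_K=\sqrt{(H-1)K}/H$ and $z=\Phi^{-1}(\tau)$. The Berry--Esseen theorem gives $q(K)=pK+z\sigma_K+O(1)$. By the local limit theorem, $\MP(W_K=q(K)-1)$ is of order $K^{-1/2}$. Hence $\rho_K(q(K)-2)\le\tau-e^{-cK}$ for large $K$. Proposition~\ref{prop1} with $m=q(K)-2$ completes (a). The assertion about additional pure children follows from Lemma~\ref{lem-overlap}.

\medskip\noindent\textbf{Near ties have density zero.}
Let $\phi=\Phi'$ and $\xi=(s+\frac12-pK)/\sigma_K$. The lattice Edgeworth expansion \citep{esseen} states that, uniformly in integers $s$,
\[
\MP(\mathrm{Binomial}(K,p)\le s)=\Phi(\xi)+\frac{(1-2p)(1-\xi^2)\phi(\xi)}{6\sigma_K}+o(\sigma_K^{-1}).
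\]
To obtain $\rho_K(s)$, subtract $(1-1/V)\phi(\xi)/\sigma_K+o(\sigma_K^{-1})$. Along any sequence of near ties, the integer $s=q(K)-1$ therefore satisfies
\[
s=pK+z\sigma_K+\kappa+o(1),\qquad \kappa=\frac12-\frac1V-\frac{(1-2p)(1-z^2)}6.
\]
If $z\ne0$, then $pK+z\sigma_K$ is equidistributed modulo one on each residue class of $K$ modulo $H$. Indeed, $pK$ is constant modulo one there, and a nonzero multiple of $\sqrt K$ is equidistributed along any arithmetic progression by Fej\'er's theorem \citep[Chapter~1]{kn}. So near ties have density zero.

If $z=0$, then $(H-2)(V-2)=2$, so $(H,V)=(3,4)$ and $\kappa=11/36$. The number $2K/3+11/36$ stays at least $1/36$ away from the integers. In this case there are only finitely many near ties. \qed

\section{Proof of Supporting Results}\label{sec-supp}

\subsection{Proof of Lemma \ref{lem-flanders}}

Choose $v_1,\ldots,v_r$ whose images form a basis of $\operatorname{im}\Psi_{t_0}$. Suppose $v\in\ker\Psi_{t_0}$ and $\Psi_tv\notin\operatorname{im}\Psi_{t_0}$. For small $\epsilon\ne0$, the vectors $\Psi_{t_0+\epsilon t}v_i$ and $\epsilon^{-1}\Psi_{t_0+\epsilon t}v=\Psi_tv$ are independent. This contradicts the maximality of the rank. \qed

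\subsection{Proof of Lemma \ref{lem-either}}

Suppose the generic kernel is nonzero. By symmetry, for each $b$ it contains some $g$ with $g(b,\cdot)\ne0$. Apply Lemma~\ref{lem-flanders} in a direction that changes only $\gamma_b$ and is not orthogonal to $g(b,\cdot)$. The image then contains the $b$th standard basis vector. So the map is surjective. \qed

\subsection{Proof of Lemma \ref{lem-spread}}

Put $s=\lfloor n/(2Hr)\rfloor$. Call a point of $P$ \emph{near} if it has at most $s$ nonzero coordinates, and let $P'$ be the set of the other points. The union $I$ of the supports of the near points has size at most $n/(2H)$.

Let $\Gamma\subseteq\Sigma$ be the subgroup that permutes the nonzero symbols separately in each coordinate. Since $H\ge3$, each point of $P'$ has a $\Gamma$-orbit of size at least $2^s$. There are $\gamma_1,\ldots,\gamma_N\in\Gamma$ with $N\ge2^s/r^2$ such that the sets $\gamma_i(P')$ are pairwise disjoint. Indeed, after $N$ choices, the image under a uniformly random element meets the earlier images with probability at most $r^2N/2^s$.

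Let $S_1$ be the set of points with fewer than $n/(2H)$ zeros. The Chernoff bound gives $|S_1|\le e^{-n/(8H)}H^n$. For $b\notin S_1$, define $\sigma_b\in\Sigma$ by first permuting coordinates to move $I$ into the zero coordinates of $b$, and then adding $b$ modulo $H$. For every $i$, the map $\sigma_b\gamma_i$ sends $0$ to $b$. It sends every near point to a point with fewer zeros than $b$.

Form $S_2$ by including each point of $B$ independently with probability $\epsilon=2^{-s/(2r)}$. For a given $b\notin S_1$, the probability that none of the sets $\sigma_b\gamma_i(P')$ lies in $S_2$ is at most
\[
(1-\epsilon^r)^N\le\exp(-2^{s/2}/r^2).
\]
For large $n$, a union bound and Markov's inequality give a set $S_2$ with $|S_2|\le2\epsilon H^n$ that contains such a set for every $b\notin S_1$.

The set $S=S_1\cup S_2$ has the required size for a suitable $c'>0$. If $U$ is as in the statement and $U\ne B$, take $b\notin U$ with the fewest zeros. Then $b\notin S_1$, and $\sigma_b\gamma_i(P)\subseteq U$ for some $i$. This forces $b\in U$, a contradiction. \qed

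\subsection{Proof of Lemma \ref{lem-reduce}}

A polynomial that is nonzero at one point of the closed parameter space is generically nonzero. We may therefore use exact copies of latent variables as witnesses.

\emph{Step 1: pure children.} A variable with no parent is independent of all the others. If $k\in\con(j)$, then $Y_j$ is generically dependent on some pure child $Y_i$ of $A_k$ with $i\ne j$, as we see by letting both copy $A_k$. Pairwise marginals thus identify the variables with no parent.

Among the remaining variables, call a pair $\{i,j\}$ \emph{tight} if $\rank[\mt]_{\{i,j\},\{r,s\}}\le H$ for every pair $\{r,s\}$ disjoint from it. Two pure children of $A_k$ form a tight pair, since these unfoldings factor through $A_k$. For any other pair, there are distinct $k\in\con(i)$ and $l\in\con(j)$. At most one of $i,j$ is a pure child of $A_k$, and the same holds for $A_l$. So $A_k$ and $A_l$ have pure children $r$ and $s$ outside $\{i,j\}$. Setting $Y_i=Y_r=A_k$ and $Y_j=Y_s=A_l$ gives rank $H^2$. Generically, then, the tight pairs form $K$ disjoint cliques, which are the sets of pure children.

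\emph{Step 2: their CPTs.} Take pure children $i,i'$ of $A_k$ and a pure child $s$ of another latent variable. These three variables are independent given $A_k$, and their three CPTs given $A_k$ generically have rank $H$. By \citet{kruskal}, a three-way decomposition into $H\ge2$ rank-one terms whose factor matrices have rank $H$ is unique up to order and scaling. Column sums fix the scaling. So $\theta_i$ is determined up to relabeling the categories of $A_k$.

\emph{Step 3: latent marginals.} Let $i_k$ be the chosen pure child of $A_k$. For $S\subseteq[K]$ and a remaining index $j$, the table of $((Y_{i_k})_{k\in S},Y_j)$ arises from that of $(\A_S,Y_j)$ by applying $\theta_{i_k}$ along each mode $k\in S$. Each $\theta_{i_k}$ has a left inverse. We therefore recover the table of $(\A_S,Y_j)$ for $|S|\le m-1$, and likewise the table of $\A_S$ for $|S|\le m$. \qed

\subsection{Proof of Lemma \ref{lem-overlap}}

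Let $\eta$ collect the CPTs of the variables other than $Y_J$, and let $x$ be $\pi_m$ of the law of $(\A,Y_J)$. Any $m$ observed variables involve at most $m$ coordinates of $(\A,Y_J)$. Under both graphs, the observed order-$m$ marginals are therefore the same function of $(x,\eta)$. This holds for any number of pure children.

Since $X_D=\mr_m^*$, we have $\mk_D(\alpha,\beta)=0$ at some positive real point. Rescaling the vectors $\alpha_b$ and $\beta_b$ leaves $\mk_D$ unchanged, so we may take this point to be a probability table. Consider the map from the parameters of $\GG_D$ to $(x,\eta)$, where $x$ lies in the real affine space of functionals with total mass one. This map is a submersion at the chosen point, for any positive $\eta$. The parameter space of $\GG_D$ is contained in that of $\GG_C$, so the map for $\GG_C$ is a submersion at the same point.

In local coordinates a submersion is a projection. By Fubini's theorem, the image of a full-measure parameter set contains almost every point of a neighborhood of the image point. Thus any two full-measure parameter sets, one for each graph, contain parameters with the same $(x,\eta)$. No function of the marginals and $\eta$ can be correct on both sets. \qed

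\subsection{Proof of Corollary \ref{cor}}

The upper bound is \eqref{eq-upper}. For the lower bound, let $D=[d-1]$ and suppose $\rho_{d-1}(m-1)\le1/V$. The functions of $(b,y)$ of order at most $m-1$ then form a space of dimension at most $H^{d-1}$. By Lemma~\ref{lem-either}, the map $g\mapsto(\beta_b^\top g(b,\cdot))_b$ on this space is generically injective.

Let $F\in\mk_D(\alpha,\beta)$ with $(\alpha,\beta)$ generic. Evaluate $F$ at two values of $a_{[K]\setminus D}$ that differ in one coordinate, and subtract. The difference has order at most $m-1$ and lies in the kernel of the map above, so it is zero. Hence $F$ does not depend on $a_{[K]\setminus D}$. As $\alpha_b$ has nonzero sum, $F_b^\top\alpha_b=0$ gives $F=0$.

Thus $X_D=\mr_m^*$, and Lemma~\ref{lem-overlap} with $C=[d]$ gives $m^*(K,d)>m$. By the central limit theorem, the largest $m$ with $\rho_{d-1}(m-1)\le1/V$ is $(1-1/H)d+O(\sqrt d)$. \qed

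\subsection{Proof of Proposition \ref{prop-side}}

(a) If $J\notin S_1\cup S_2$, the two models give the same family of matrices. Otherwise assume $J\in S_1$. Let $P_1$ and $P_2$ be the sets of parents of the pure children in $S_1$ and $S_2$. In both models, the unfolding factors through the joint table of $(\A_{P_1},Y_J)$ and $\A_{P_2}$. Since $V=H$, its rank is at most $H^r$, where
\[
r=\min(|P_1|+1,|P_2|)\le K-1.
\]
Choose $l\in[K-1]$ with $|P_1\cup\{l\}|\ge r$. Any $l\in[K-1]\setminus P_1$ works, and if there is none then $|P_1|\ge K-1$ already. Let every pure child copy its parent, and let $Y_J=A_l$. This choice lies in the closure of both parameter spaces.

Apart from zero rows and columns, the unfolding is now the joint table of $\A_{P_1\cup\{l\}}$ and $\A_{P_2}$. It is block diagonal, with one block for each value of the shared coordinates, and for generic $\nu$ each block has full rank. Its rank is $H^{\min(|P_1\cup\{l\}|,|P_2|)}\ge H^r$. So both generic ranks equal $H^r$.

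\medskip
(b) Take any regular parameter for $\GG_{[K-1]}$. Choose nonzero real functions $\chi$ on $\HH$ and $\psi$ on $\VV$, each with zero sum, and set
\[
\theta'_J(y\mid a)=\theta_J(y\mid a_{[K-1]})+\epsilon\,\frac{\psi(y)\prod_{k}\chi(a_k)}{\nu(a)}.
\]
For small $\epsilon\ne0$, this is a positive CPT that still depends on $a_1,\ldots,a_{K-1}$. It also depends on $a_K$, because $\chi$ takes both signs. It therefore gives a regular model for $\GG_{[K]}$. Every proper marginal of $(\A,Y_J)$ is unchanged, and hence so is every observed marginal of order $K$. Thus order $K$ does not suffice.

Now let $m=K+1\ge4$, let the true parameter be generic, and consider a regular rival with the same marginals. Choose pure children $i_k,i'_k$ of its $k$th latent variable. They are dependent and form a tight pair. By Step~1 of the proof of Lemma~\ref{lem-reduce}, they are pure children of a single true latent variable. For $k\ne l$, the rival model gives $\rank[\mt]_{\{i_k,i_l\},\{i'_k,i'_l\}}=H^2$, so the corresponding true latent variables are distinct. This matches the two sets of $K$ latent variables bijectively.

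By the uniqueness in Step~2, both models give each $i_k$ the same CPT, after relabeling categories. By Step~3 with $S=[K]$, they give the same law of $(\A,Y_j)$ for every remaining $j$. In a regular model, $\con(j)$ is the set of coordinates on which $\MP(Y_j\mid\A)$ depends. So the two graphs agree. \qed

\end{document}
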